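# The Query Complexity of Change Point Detection in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized least squares is a standard criterion for locating changes in a sequence of Fréchet means. In a general Hadamard space, the known global solver needs at least cubic time, while fast alternating methods reach only a local minimum. We determine, up to logarithmic factors, how many distance and geodesic evaluations a global guarantee requires. A segmentation of $T$ points has *inflation* $\alpha$ if its cost under the penalty $\beta$ is at most the optimal cost under the penalty $\alpha\beta$. For every non-integer $\alpha>1$, the randomized complexity is $\tilde\Theta(T^{1+1/m_{\lfloor\alpha\rfloor}})$, where $m_1=1$, $m_2=2$ and $m_{h+2}=2m_h+2$. The exponent thus descends through $2,\ 3/2,\ 5/4,\ 7/6,\ 11/10,\dots$, with a jump at each integer. The smallest inflation attainable in near-linear time is $(2+o(1))\log_2\log T$. Our algorithm needs no assumption on the data, the dimension or the curvature, and the lower bound is unconditional. When the curvature is bounded below, any fixed inflation above one is attainable in near-linear time.

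## 1 INTRODUCTION

Covariance matrices, probability distributions on the line and trees can all be treated as points of Hadamard spaces. Kostic et al. (2025) formulate multiple change point detection for such data as least squares with an $L_0$ penalty. They point out a computational obstacle: segment costs can no longer be read off cumulative sums, so Optimal Partitioning (Jackson et al., 2005) becomes at least cubic. Their `HOP` algorithm avoids this by alternating between a path and a finite set of states. It converges to a local minimum, and its consistency theorem assumes states that are already close to the true means. The cost of a global guarantee is left open.

Earlier work offers three approaches.

1. **Exact dynamic programming.** Weinmann et al. (2016) solve the problem on Hadamard manifolds and locally compact Hadamard spaces by computing a mean for each of the $\Theta(T^2)$ segments. Inequality pruning (Killick et al., 2012) does not improve the worst case. Stronger pruning rules (Maidstone et al., 2017; Runge et al., 2025; Romano et al., 2026) rely on parametric structure.

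2. **Approximation of the objective.** Guha et al. (2006) and Tatti (2019) give multiplicative schemes when segment costs take constant time. Miller et al. (2011) obtain a small additive error in time $\tilde O(T^{3/2})$ for scalar data.

3. **Additional segments.** Dyadic partitions (Donoho, 1997) use a logarithmic factor more segments. This loss does not depend on the geometry. Greedy merging achieves a constant factor in Euclidean regression models (Acharya et al., 2016).

Oracle lower bounds are known for geodesically convex optimization (Criscitiello and Boumal, 2023; Criscitiello, 2026) and for convex finite sums (Woodworth and Srebro, 2016). They concern a single convex problem. Segmentation involves many overlapping ones, and the question is how much work they can share.

We answer this question for general Hadamard spaces, measuring accuracy by the factor $\alpha$ by which the penalty is inflated.

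| Inflation $\alpha$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $(6,7)$ |
|---|---|---|---|---|---|---|
| Evaluations, up to logarithms | $T^2$ | $T^{3/2}$ | $T^{5/4}$ | $T^{7/6}$ | $T^{11/10}$ | $T^{15/14}$ |

Each entry is both an upper and a lower bound. At one end, the cubic cost becomes quadratic for an arbitrarily small inflation. At the other, the logarithmic inflation of dyadic partitions becomes doubly logarithmic, with a sharp leading constant.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the bounds and examines the role of curvature. All proofs are in the appendices.

## 2 OPTIMAL PARTITIONING WITHIN HADAMARD SPACES

### 2.1 Background on Hadamard Spaces

**Definition 1.** *A Hadamard space is a complete geodesic metric space $(\mathcal H,d)$ in which, for all $x,y,c\in\mathcal H$ and $s\in[0,1]$,*
$$d^2([x,y]_s,c)\le(1-s)\,d^2(x,c)+s\,d^2(y,c)-s(1-s)\,d^2(x,y).\tag{1}$$
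*Here $[x,y]_s$ is the point at fraction $s$ of the geodesic from $x$ to $y$, which is unique.*

We use two standard facts (Bridson and Haefliger, 1999, II.2.4 and II.11.1). First, projection onto a closed convex set is 1-Lipschitz. Second, by Reshetnyak's theorem, gluing two Hadamard spaces along isometric closed convex subsets gives a Hadamard space. Both pieces embed isometrically, and the distance between points of different pieces is the shortest length through the common subset.

### 2.2 Model and Problem Statement

The data $y_1,\dots,y_T\in\mathcal H$ are arbitrary, and $T\ge2$. A *segment* is a set of consecutive indices $I=(a,b]$. We write
$$f_I(x)=\sum_{t\in I}d^2(y_t,x),\qquad \operatorname{cost}(I)=\min_x f_I(x).$$
The minimizer is the Fréchet mean $\mu_I$. It satisfies the variance inequality (Sturm, 2003, Proposition 4.4):
$$f_I(x)\ge \operatorname{cost}(I)+|I|\,d^2(x,\mu_I).\tag{2}$$

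A *segmentation* $P$ is a partition of $(0,T]$ into segments. For a penalty $\beta>0$, let
$$\Phi_\beta(P)=\sum_{I\in P}\big(\operatorname{cost}(I)+\beta\big),\qquad \Phi^\star_\beta=\min_P\Phi_\beta(P).$$
Up to the additive constant $\beta$, this is criterion (5) of Kostic et al. (2025). A *fit* is a segmentation together with a center $x_I$ for each segment. Its value is $\sum_{I\in P}(f_I(x_I)+\beta)\ge\Phi_\beta(P)$.

**Definition 2.** *A segmentation $P$ has inflation $\alpha\ge1$ if $\Phi_\beta(P)\le\Phi^\star_{\alpha\beta}$. A fit has inflation $\alpha$ if its value is at most $\Phi^\star_{\alpha\beta}$.*

Such a fit exceeds the global minimum by at most $(\alpha-1)\beta$ per optimal segment. This is the scale at which changes are accepted or rejected. With noise variance $\sigma^2$, a usual penalty is of order $\sigma^2\log T$, whereas $\Phi^\star_\beta$ is of order $\sigma^2T$. A multiplicative approximation of $\Phi^\star_\beta$ may therefore miss highly significant changes.

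### 2.3 Measuring Complexity

An algorithm knows $T$ and $\beta$ and holds references to the data points. A *query* takes two points $u,v$ that it holds. The query returns either the exact number $d(u,v)$ or a reference to $[u,v]_s$ for a chosen $s\in[0,1]$. These operations exist in every Hadamard space, and they are the ones used to compute means by Sturm (2003) and Bačák (2014).

Let $\mathcal Q_\alpha(T)$ be the least worst-case number of queries with which a randomized algorithm finds a segmentation of inflation $\alpha$ with probability at least $2/3$, for every space, data set and penalty. Our upper bounds also count arithmetic operations and return centers. Our lower bound counts only queries and asks only for the change points.

## 3 THE ANCHORED METHOD

Throughout this section, $\Lambda=2\alpha\beta$.

### 3.1 Regularity of Optimal Segments

An optimal segment cannot gain much from being split. This elementary observation, related to the pruning rule of Killick et al. (2012), replaces all assumptions on the data.

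**Proposition 1.** *Let $I$ belong to a minimizer of $\Phi_{\alpha\beta}$, and let $c=\mu_I$. For every segment $J\subset I$ and every $x\in\mathcal H$,*
$$f_J(c)\le f_J(x)+\Lambda,\qquad f_{I\setminus J}(c)\le f_{I\setminus J}(x)+\Lambda.$$
*In particular, $|J|\,d^2(\mu_J,c)\le\Lambda$, and $d^2(y_t,c)\le\Lambda$ for all $t\in I$.*

### 3.2 Fitting by Sampling

The next procedures combine random geodesic steps (Sturm, 2003; Bačák, 2014) with standard stochastic approximation and restarts (Nemirovski et al., 2009; Hazan and Kale, 2014). Costs are estimated relative to a reference point, as in variance reduction (Johnson and Zhang, 2013).

**Proposition 2.** *Let $J$ be a segment, $\nu>0$ and $\delta\in(0,1/2)$.*

*(i) Given $o\in\mathcal H$ and $0<r\le\rho$, a procedure* Fit *returns a point $x$ of the closed ball $B(o,r)$ and a number $\hat D$, using*
$$O\big((1+(|J|\rho r/\nu)^2)\log(1/\delta)\big)$$
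*operations. Suppose that $d(y_t,u)\le\rho$ for all $t\in J$ and $u\in B(o,r)$. Then, with probability at least $1-\delta$,*
$$f_J(x)\le\min_{B(o,r)}f_J+\nu,\qquad \big|\hat D-(f_J(x)-f_J(o))\big|\le\nu.$$

*(ii) For $\nu\le\Lambda$, a procedure* Mean *returns a point $x$ using $O\big(|J|\frac\Lambda\nu\log\frac{|J|\Lambda}{\nu\delta}\big)$ operations. If the data of $J$ lie in a ball of radius $\sqrt\Lambda$, then $f_J(x)\le\operatorname{cost}(J)+\nu$ with probability at least $1-\delta$.*

### 3.3 Multiscale Splitting and the Algorithm

Define
$$m_0=0,\qquad m_1=1,\qquad m_{i+2}=2m_i+2.\tag{3}$$
Thus $m_{2k}=2^{k+1}-2$ and $m_{2k+1}=3\cdot2^k-2$.

This recurrence has a simple origin. Take $\Lambda=1$ and consider an optimal segment of length about $L$. By Proposition 1, its mean is within $O(L^{-1/2})$ of the mean of any sub-block of comparable length. We use the latter as an *anchor*. Near the anchor, a piece of length $\ell$ can be fitted with about $\ell^2/L$ queries, and pieces much shorter than $\sqrt L$ need no fitting. With a budget of $Lq^2$, we can fit $q^{2m+2}$ pieces of length $Lq^{-m}$. This resolves an endpoint to within $Lq^{-(2m+2)}$, which is the length of the next piece.

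Covering an interval by a few precomputed ones is a classical device for range queries (Yao, 1982; Alon and Schieber, 1987). Here the cost $\ell^2/L$ dictates their lengths.

Fix an integer $h\ge1$ and $\varepsilon\in(0,1]$. Set $\alpha=h+\varepsilon$, $\nu=\varepsilon\beta/(5h)$ and $\rho=7\sqrt\Lambda$. The *levels* are the integers $i\in[0,h]$ with the parity of $h$. For a power of two $L$, let $q$ be the least power of two such that $q^{m_h}\ge168(\Lambda/\nu)\sqrt L$, and put
$$r=3\sqrt{\Lambda/L},\qquad s_i=2L\,q^{-m_i}.$$

Consider a segment $I=(t_0-u,t_0+v]$ with $0\le u<2L$ and $1\le v<2L$. Let $u_i$ and $v_i$ be $u$ and $v$ rounded down to multiples of $s_i$. They are integers, since $s_i$ is an integer power of two. Cut $I$ at $t_0-u_i$ and $t_0+v_i$ for all levels $i<h$. As $u_0=v_0=0$, this gives at most $h$ nonempty *pieces*. The *trimmed* version of a piece $J$ is
$$J^\circ=J\cap(t_0-u_h,\ t_0+v_h].$$

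**Algorithm 1 (anchored optimal partitioning).** Start with a graph on $\{0,\dots,T\}$ with no edges. For each power of two $L\le T$, and each block $A=(t_0,t_0+\lceil L/2\rceil]\subset(0,T]$ with $t_0$ a multiple of $\lceil L/2\rceil$, do the following.

1. Compute the anchor $o$ by running Mean on $A$ with accuracy $\Lambda$.
2. Let $W$ be the largest segment of $(t_0-2L,t_0+2L]\cap(0,T]$ that contains $t_0+1$ and on which $d(y_t,o)\le4\sqrt\Lambda$. If there is none, skip $A$. Store the cumulative sums of $d^2(y_t,o)$ on $W$.
3. List the distinct pairs $(J,J^\circ)$ arising from segments $I\subset W$ of the above form.
4. Run Fit once on each distinct $J^\circ$, with parameters $o,r,\rho,\nu$, to obtain $(x,\hat D)$. If $J^\circ$ is empty, take $(o,0)$.
5. For each listed pair, with $J=(a,b]$, add an edge from $a$ to $b$ with center $x$ and weight $f_J(o)+\hat D+2\nu+\beta$.

Return the fit given by a shortest path from $0$ to $T$, or an arbitrary fit if there is no path.

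## 4 COMPLEXITY ANALYSIS

### 4.1 Upper Bound

**Theorem 1.** *Let $h\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. In every Hadamard space, for all data and all $\beta>0$, Algorithm 1 returns a fit of inflation $h+\varepsilon$ with probability at least $1-\delta$. The number of queries and arithmetic operations is*
$$O\big(h^9\varepsilon^{-4}\;T^{1+1/m_h}\,\log T\,\log(T/\delta)\big),$$
*with an absolute implied constant.*

### 4.2 Matching Lower Bound

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and let $T\ge T_0(\varepsilon)$. Let $h\ge1$ satisfy $T^{1/m_h}\ge(\log T)^{16}$. There exist a Hadamard space, a penalty $\beta\in[2\log T,4\log T]$ and a random data set in a ball of radius one with the following property. Every randomized algorithm making at most*
$$T^{1+1/m_h}/(\log T)^{16}$$
*queries returns a segmentation of inflation $h+1-\varepsilon$ with probability less than $1/3$.*

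The construction hides a chain of segments, each of which saves almost $(h+1)\beta$ in fit. A segment that uses none of the hidden structure saves less than its penalty. Whether a saving is available depends on the parities of signed cycles, whose signs are spread over many observations. The geometry ensures that a query reveals only polylogarithmically many signs, even though it is answered with infinite precision.

**Corollary 1.** *For every fixed non-integer $\alpha>1$,*
$$\mathcal Q_\alpha(T)=\tilde\Theta\big(T^{1+1/m_{\lfloor\alpha\rfloor}}\big).$$
*For every fixed $c\ge3$, the infimum of the inflations attainable with $T(\log T)^c$ queries is $(2+o(1))\log_2\log T$.*

### 4.3 The Role of Curvature

Kostic et al. (2025) use a reverse variance inequality, tied to a lower curvature bound, in their statistical analysis. A condition of this kind also changes the computational problem.

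**Assumption 1.** *$\mathcal H$ is a closed convex subset of a Hadamard space $\mathcal M$ in which geodesics extend to lines. For some $\kappa\ge0$, the function*
$$s\mapsto d^2(y,\gamma(s))-(1+\kappa R)s^2$$
*is concave along every unit-speed geodesic $\gamma$ of $\mathcal M$ that stays within distance $R$ of $y$.*

This holds with $\kappa=0$ for closed convex subsets of Hilbert spaces, including the Wasserstein space $\mathcal W_2(\mathbb R)$. By Hessian comparison, it holds for Hadamard manifolds with sectional curvature at least $-\kappa^2$. These include hyperbolic spaces and positive definite matrices with the affine-invariant metric.

**Proposition 3.** *Under Assumption 1, for $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$, a fit of inflation $1+\varepsilon$ can be computed with probability at least $1-\delta$ in*
$$O\big((1+\kappa^2\beta)\,\varepsilon^{-3}\,T\log T\,\log(T/(\varepsilon\delta))\big)$$
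*queries and arithmetic operations.*

High dimension alone therefore cannot produce the exponents of Corollary 1. The algorithm behind Proposition 3 is one pass of the `HOP` update rule, with states fitted on a multiscale family of intervals like that of Rufibach and Walther (2010).

## 5 CONCLUSION

We have determined the query complexity of penalized segmentation over the class of Hadamard spaces, for every non-integer inflation. It is quadratic below inflation two, drops at each integer, and becomes near-linear at inflation about $2\log_2\log T$.

Several questions remain. At an integer inflation $h\ge2$, our bounds only place the exponent between those of the two adjacent steps. The hard space is built for the purpose and its dimension grows with $T$. We do not know whether phylogenetic tree space is equally hard. Finally, we have treated the unconstrained criterion, without shared states or transition graphs.

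## References

J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt. Fast algorithms for segmented regression. *ICML*, 2016.

N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

M. Bačák. Computing medians and means in Hadamard spaces. *SIAM Journal on Optimization*, 24(3), 2014.

M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*, 2023.

D. L. Donoho. CART and best-ortho-basis: a connection. *The Annals of Statistics*, 25(5), 1997.

S. Guha, N. Koudas, and K. Shim. Approximation and streaming algorithms for histogram construction problems. *ACM Transactions on Database Systems*, 31(1), 2006.

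E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15, 2014.

B. Jackson et al. An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters*, 12(2), 2005.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

R. Killick, P. Fearnhead, and I. A. Eckley. Optimal detection of changepoints with a linear computational cost. *JASA*, 107(500), 2012.

A. Kostic, V. Runge, and C. Truong. Change point detection in Hadamard spaces by alternating minimization. *AISTATS*, 2025.

R. Maidstone, T. Hocking, G. Rigaill, and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 27, 2017.

G. L. Miller, R. Peng, R. Schwartz, and C. E. Tsourakakis. Approximate dynamic programming using halfspace queries and multiscale Monge decomposition. *SODA*, 2011.

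A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

G. Romano, A. Liehrmann, P. Fearnhead, and G. Rigaill. Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762, 2026.

K. Rufibach and G. Walther. The block criterion for multiscale inference about a density, with applications to other multiscale problems. *Journal of Computational and Graphical Statistics*, 19(1), 2010.

V. Runge, C. Truong, and S. Querné. DUST: A duality-based pruning method for exact multiple change-point detection. arXiv:2507.02467, 2025.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 2003.

N. Tatti. Strongly polynomial efficient approximation scheme for segmentation. *Information Processing Letters*, 142, 2019.

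A. Weinmann, L. Demaret, and M. Storath. Mumford–Shah and Potts regularization for manifold-valued data. *Journal of Mathematical Imaging and Vision*, 55, 2016.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

A. C. Yao. Space-time tradeoff for answering range queries. *STOC*, 1982.

## A Proofs of Section 3

### A.1 Proof of Proposition 1

Split $I$ into $J$ and the components of $I\setminus J$. This adds at most two segments, so optimality gives
$$\sum_{\text{parts }J'}\big(f_{J'}(c)-\operatorname{cost}(J')\big)\le2\alpha\beta=\Lambda.$$
Every term is nonnegative, which proves the two displayed inequalities. The remaining claims follow from (2) and from the choice $J=\{t\}$. □

### A.2 Proof of Proposition 2

(i) Let $c$ minimize $f_J$ on $B(o,r)$. Draw $Y_1,\dots,Y_N$ independently and uniformly from the data of $J$, and set $s=r/(\rho\sqrt N)$. Starting from $x_0=o$, let $x_k$ be the projection of $[x_{k-1},Y_k]_s$ onto the ball. The projection of an exterior point $u$ is $[o,u]_{r/d(o,u)}$, so each step takes $O(1)$ queries.

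Put $\xi_k=d^2(Y_k,x_{k-1})-d^2(Y_k,c)$. Projection does not increase the distance to $c$, so (1) gives
$$s\,\xi_k\le d^2(x_{k-1},c)-d^2(x_k,c)+s^2\rho^2.$$
Summing yields $N^{-1}\sum_k\xi_k\le2\rho r/\sqrt N$. Moreover $|\xi_k|\le4\rho r$, and the conditional mean of $\xi_k$ given the past is $(f_J(x_{k-1})-f_J(c))/|J|$. By Azuma's inequality, with probability at least $1-\delta/2$,
$$\frac1N\sum_{k=1}^Nf_J(x_{k-1})-f_J(c)=O\Big(|J|\rho r\sqrt{\log(1/\delta)/N}\Big).$$

Define $\bar x_1=x_0$ and $\bar x_k=[\bar x_{k-1},x_{k-1}]_{1/k}$, and return $x=\bar x_N$. By convexity, $x$ lies in the ball and $f_J(x)\le N^{-1}\sum_kf_J(x_{k-1})$.

Let $\hat D$ be $|J|$ times the average of $d^2(Y,x)-d^2(Y,o)$ over $N$ fresh samples. These terms are bounded by $2\rho r$ in absolute value, so Hoeffding's inequality gives an error of the same order. Taking $N$ of the stated size proves (i).

(ii) Let $o_0$ be a data point of $J$, and put $r_k=2^{1-k}\sqrt\Lambda$. Obtain $o_{k+1}$ by running Fit on $B(o_k,r_k)$ with $\rho=6\sqrt\Lambda$ and accuracy $|J|r_k^2/4$. Stop after the first round whose accuracy is at most $\nu$.

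The mean $\mu_J$ lies in any ball containing the data, so it is within $2\sqrt\Lambda$ of each data point. In particular $d(o_0,\mu_J)\le r_0$. If $d(o_k,\mu_J)\le r_k$, the hypothesis of (i) holds, and on success (2) gives $d(o_{k+1},\mu_J)\le r_{k+1}$.

Round $k$ costs $O(4^k)$ times a logarithm, and the last round has $4^k\le4|J|\Lambda/\nu$. Sharing the failure probability among the rounds proves (ii). □

## B Proofs of Section 4

### B.1 Proof of Theorem 1

There are at most $4T$ anchors, each with at most $T^2$ trimmed pieces. Give every call failure probability $\delta/(8T^3)$. We work on the event, of probability at least $1-\delta$, that all calls whose hypotheses hold succeed. The hypothesis of Fit always holds, by the definition of $W$ and because $r\le3\sqrt\Lambda$.

**Edge weights.** Consider an edge with piece $J$, center $x$ and weight $w$. We have $|J\setminus J^\circ|\le2s_h$. Hence, for every $c\in B(o,r)$,
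$$|f_{J\setminus J^\circ}(c)-f_{J\setminus J^\circ}(o)|\le2s_h\cdot2\rho r=168\Lambda\sqrt L\,q^{-m_h}\le\nu.$$
Together with Proposition 2(i), this gives
$$f_J(x)+\beta\ \le\ w\ \le\ f_J(c)+\beta+5\nu\qquad\text{for all }c\in B(o,r).\tag{4}$$
By the left inequality, the value of the returned fit is at most the weight of the shortest path.

**A short path.** Let $I$ belong to a minimizer of $\Phi_{\alpha\beta}$, and let $c=\mu_I$. Choose $L$ with $L\le|I|<2L$. Then $I$ contains a block $A$ of scale $L$. By Propositions 1 and 2(ii) and by (2), its anchor satisfies
$$d(o,c)\le d(o,\mu_A)+d(\mu_A,c)\le2\sqrt{\Lambda/|A|}\le r.$$
Since $d(y_t,c)\le\sqrt\Lambda$ on $I$, it follows that $I\subset W$. The pieces of $I$ are therefore edges. By (4), their total weight is at most
$$f_I(c)+h\beta+5h\nu=\operatorname{cost}(I)+\alpha\beta.$$
Concatenating over $I$ gives a path of weight at most $\Phi^\star_{\alpha\beta}$.

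**Running time.** Fix an anchor and put $\lambda=\Lambda/\nu=O(h^2/\varepsilon)$. We omit the factor $\log(T/\delta)$. A trimmed piece of length $\ell$ costs $O(1+\lambda^2\ell^2/L)$. There are two kinds.

- For each level $i<h$, there are the pieces $(t_0-u_{i+2},t_0-u_i]$ and $(t_0+v_i,t_0+v_{i+2}]$. They are determined by $u_{i+2}$ or $v_{i+2}$, so there are at most $2\min(2L,q^{m_{i+2}})$ of them. Their lengths are at most $2Lq^{-m_i}$. By (3), their total cost is $O(L+\lambda^2Lq^{m_{i+2}-2m_i})=O(\lambda^2Lq^2)$.
- For odd $h$, there are at most $q^2$ central pieces $(t_0-u_1,t_0+v_1]$. Each costs $O(\lambda^2L)$.

For $h\ge2$, an edge is determined by a level and one of $u,v$, or by $(u_1,v_1)$. The edges can thus be listed in time $O(hL+q^2)$. For $h=1$, there are $O(L^2)=O(Lq^2)$ edges. The graph is acyclic, so the shortest path takes time linear in its size.

Finally, $q^2=O(\lambda^2L^{1/m_h})$, so an anchor costs $O(h\lambda^4L^{1+1/m_h})$. There are $O(T/L)$ anchors at each of $O(\log T)$ scales, which gives the stated bound. □

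### B.2 Proof of Theorem 2

The notation is local to this subsection, except that levels are defined as in Section 3.3. Put $\alpha=h+1-\varepsilon$ and
$$g=\lceil\log T\rceil,\qquad \tau=g^{-2},\qquad q=\big\lfloor(\sqrt T/g^2)^{1/m_h}\big\rfloor,\qquad n=\lceil8(h+1)/\varepsilon\rceil,$$
$$M=\lceil g\sqrt T\rceil,\qquad G=\frac{2M}{\sqrt T}\in[2g,3g],\qquad \eta=\frac{\varepsilon}{2h+2},\qquad \beta=(1+\eta)G.$$
For large $T$, the hypothesis on $h$ gives
$$h=O(\log g),\qquad q\ge g,\qquad q^2\ge T^{1/m_h}/(4g^4).\tag{5}$$
All asymptotic statements below are uniform in $h$.

**Variables.** There are $n+1$ *zones*, numbered $0,\dots,n$. The *words* of level $i$ are the elements of $\{1,\dots,q\}^{m_i}$. The children of a word of level $i<h$ are its extensions to level $i+2$.

In each zone, every word has a *left variable*, and every nonempty word also has a *right variable*. The parent of a variable is the variable of the same zone and side attached to the parent word, if it exists. A variable with no parent is a *top* variable. A zone has $q$ top variables on each side if $h$ is odd. If $h$ is even, it has one on the left and $q^2$ on the right. In both cases, exactly $h+1$ pairs (side, level) occur.

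**Time axis.** Let $N_i=\lfloor T/(gq^{m_i})\rfloor$. Each variable $v$ has two blocks $A_v^+$ and $A_v^-$ of $M$ indices. A variable of level $i<h$ also has a *test block* $D_v$ of $N_i$ indices.

For a word $\omega$ with left variable $u$ and right variable $v$, define recursively the concatenation
$$S(\omega)=A_v^+\ A_u^-\ D_v\ \big[\,S(\omega')\text{ for all children }\omega'\,\big]\ D_u\ A_v^-\ A_u^+,$$
omitting blocks that do not exist. A zone is the concatenation of the $S(\omega)$ over the words of the lowest level. Consecutive zones are separated by a test block of $N_0$ indices.

The total length is at most $5(n+1)(h+1)T/g<T$. We pad the end to reach length $T$.

**Tests.** There are two kinds of tests $j$. Each has an affine function $\psi_j$ of real numbers $z_v$ indexed by the variables.

- For each non-top variable $v$, the test $j=\{v\}$ has $\psi_j=z_v$. It is *held* by the test block of the parent of $v$.
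- For each top left variable $u$ of zone $k-1$ and top right variable $v$ of zone $k$, the test $j=\{u,v\}$ has $\psi_j=z_u+z_v-1$. It is held by the block between these zones.

There are at most $T$ tests. For a test held by a block of size $N=N_i$, define
$$\Gamma_j=\lfloor N^2/(Tg^5)\rfloor,\qquad a_j=3g^2/N.$$
Here $i=0$ or $i\le h-2$, so $q^{2m_i}\le\sqrt T$. Consequently $\Gamma_j\ge T/(8g^7q^{2m_i})\ge1$.

**Random choices.** In each zone $k$, draw independently a uniform *secret word* $\omega_k^\star$ of level $h$. A variable is *planted* if its word is a prefix of the secret word of its zone. It is *hidden* if, in addition, its word is nonempty. A test is planted if all its variables are.

By (3), a test of either kind held by a block of size $N_i$ is planted with probability $q^{-2m_i-2}$. Therefore
$$\mathbb P(j\text{ is planted})\le\frac{8g^7\,\Gamma_j}{Tq^2}.\tag{6}$$

Test $j$ has $\Gamma_j$ *cycles* of signs $(\sigma_{j,\gamma,p})_{p\in\mathbb Z/g\mathbb Z}$, for $\gamma=1,\dots,\Gamma_j$. Given the secret words, the cycles are independent. Each is uniform subject to having product $+1$ if $j$ is planted, and $-1$ otherwise.

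For every index $t$ of the block holding $j$, draw an independent uniform *label* $(\gamma,p)$. The *entry* $(j,t)$ consists of this label and the sign $\sigma_{j,\gamma,p}$. The entries form the *table*.

Call the table *balanced* if, for every test $j$, each label occurs at least $N/(2\Gamma_jg)$ times. The expected count is $N/(\Gamma_jg)\ge g^4$. By Chernoff's inequality, the table is balanced with probability at least $1-T^2e^{-g^4/8}$.

**The space.** Let $E$ be the Euclidean space with orthonormal basis $e_*$, $(e_v)$, $(e_{j,\gamma,p})$. Write its points as
$$b=z_*e_*+T^{-1/2}\sum_vz_ve_v+\sum_{j,\gamma,p}a_j\,x_{j,\gamma,p}\,e_{j,\gamma,p},$$
and let $\|x_j\|=\max_{\gamma,p}|x_{j,\gamma,p}|$. The *base* $\mathcal Z\subset E$ is the polytope defined by $z_*=0$ and the following constraints.

- (Z1) $0\le z_v\le1$ for all $v$, $\ \sum_vz_v\le h+1$, and $\sum_j\|x_j\|\le h$.
- (Z2) $z_u+z_v\le1$ whenever $u$ is a left variable of some zone $k$ and $v$ is a right variable of a zone other than $k+1$.
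- (Z3) $x_{j,\gamma,0}\ge\psi_j-2\tau$ for all $j,\gamma$.

Since $a_j^2\Gamma_jg\le9/T$, every $b\in\mathcal Z$ satisfies
$$|b|^2\le\frac1T\Big(h+1+9\sum_j\|x_j\|^2\Big)=o(1).\tag{7}$$

For $t$ in a test block, let $K_t$ be the set of $b\in\mathcal Z$ such that
$$|x_{j,\gamma,p}-\sigma x_{j,\gamma,p-1}|\le2\tau\tag{8}$$
for every test $j$ held by that block, where $(\gamma,p,\sigma)$ is the entry $(j,t)$. For all other $t$, let $K_t=\mathcal Z$. Each $K_t$ is compact and convex and contains $0$.

Form $\mathcal H$ by gluing to $\mathcal Z$, for each $t$, a copy $E_t$ of $E$ along $K_t$. By Reshetnyak's theorem, $\mathcal H$ is a Hadamard space. Distances within a piece are Euclidean. For $b\in\mathcal Z$, $\xi\in E_t$ and $\xi'\in E_{t'}$ with $t\ne t'$,
$$d(\xi,b)=\min_{c\in K_t}\big(|\xi-c|+|c-b|\big),\qquad d(\xi,\xi')=\min_{c\in K_t,\ c'\in K_{t'}}\big(|\xi-c|+|c-c'|+|c'-\xi'|\big).\tag{9}$$

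The observation $y_t\in E_t$ is $\pm e_v$ if $t\in A_v^\pm$, and $e_*$ otherwise. All observations are at distance one from $0$.

To obtain a space that does not depend on the random choices, glue one copy of $E$ for each $t$ and each of the finitely many possible sets $K_t$. Our $\mathcal H$ is a closed convex subset of that space and contains the data. Costs and query answers are therefore unchanged.

**Lemma 1.** *For any table, each query can be answered by reading $O(h^2g^4)$ entries.*

*Proof.* We represent each point held by the algorithm by its piece and its coordinates. By (9), a geodesic is a polygonal line that leaves or enters $E_t$ at a point of $K_t$. By induction, every held point lies in $\mathcal Z$ or in the convex hull of $K_t\cup\{y_t\}$ in some $E_t$. By (Z1), such a point has at most $1+(h+1)/\tau$ variables with $|z_v|>\tau$, and at most $h/\tau$ tests with $\|x_j\|>\tau$.

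Consider a query on $\xi,\xi'$. Call a variable *active* if $|z_v|>\tau$ at one of these points. Call a test *active* if all its variables are active, or if $\|x_j\|>\tau$ at one of these points. There are $O(h^2/\tau^2)=O(h^2g^4)$ active tests.

Let $Y\subset E$ be the set where $|z_v|\le\tau$ for all inactive variables and $\|x_j\|\le\tau$ for all inactive tests. The projection $\pi$ onto $Y$ clips these coordinates. It is 1-Lipschitz and fixes $\xi$ and $\xi'$.

We check that $\pi(K_t)\subset K_t$ for every $t$. Clipping preserves (Z1) and (Z2). For an active test, $x_j$ is unchanged and $\psi_j$ does not increase, so (Z3) and (8) are preserved. An inactive test has an inactive variable, so after clipping $\psi_j\le\tau$ and $\|x_j\|\le\tau$. Then (Z3) and (8) hold automatically.

The minima in (9) are thus attained in $K_t\cap Y$ and $K_{t'}\cap Y$. On $Y$, the constraints (8) of inactive tests are vacuous. These two sets therefore depend only on the entries $(j,t)$ and $(j,t')$ with $j$ active. Reading those entries determines the distance and a shortest path, which is the geodesic. A query within one piece needs no entry. □

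For a segment $I$, define the *weights*
$$w_v(I)=\frac{|I\cap A_v^+|-|I\cap A_v^-|}{M}\in[-1,1].$$
Let $b\in\mathcal Z$. For $t\in A_v^\pm$, we have $d^2(b,y_t)=1+|b|^2\mp2z_v/\sqrt T$. For all other $t$, (9) gives $d(b,y_t)\ge1+\operatorname{dist}(b,K_t)$. Hence
$$f_I(b)\ge|I|-G\sum_vw_v(I)z_v+2\sum_{t\in I}\operatorname{dist}(b,K_t).\tag{10}$$
If $b$ belongs to every $K_t$, then
$$f_I(b)=|I|(1+|b|^2)-G\sum_vw_v(I)z_v.\tag{11}$$

**Lemma 2.** *For every outcome of the random choices, $\Phi^\star_{\alpha\beta}<T$.*

*Proof.* In each zone $k$, cut $S(\omega_k^\star)$ between its second and third blocks. This gives $n+2$ segments. Give the first and last the center $0$.

Let $I$ be the segment between the cuts of zones $k-1$ and $k$. Let $V$ consist of the planted left variables of zone $k-1$ and the planted right variables of zone $k$. Then $|V|=h+1$, and $w_v(I)=1$ for $v\in V$. Take $z$ to be the indicator of $V$.

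Exactly $h$ tests have all their variables in $V$: one pair and $h-1$ singletons. They are planted and have $\psi_j=1$. For these tests, set $x_{j,\gamma,0}=1$ and $x_{j,\gamma,p}=\sigma_{j,\gamma,p}\,x_{j,\gamma,p-1}$. This is consistent around each cycle because the product of the signs is $+1$. All other tests have $\psi_j\le0$, and for them we set $x_j=0$.

The resulting point $b$ belongs to every $K_t$, and $|b|^2\le(10h+1)/T$ by (7). Use it as the center of $I$. By (11) and the inequality $\alpha\beta\le(h+1-\varepsilon/2)G$,
$$\begin{aligned}\Phi^\star_{\alpha\beta}&\le T+10h+1-n(h+1)G+(n+2)(h+1-\varepsilon/2)G\\&\le T+10h+1-2(h+1)G<T.\qquad\square\end{aligned}$$

**Lemma 3.** *For every segment $I$, at most $h+1$ variables have positive weight. If the table is balanced, then*
$$\operatorname{cost}(I)\ge|I|-(1+\eta/2)G-G\sum_{v\text{ hidden}}w_v(I)_+.$$

*Proof.* **Reduction to the base.** Suppose that $\mu_I\in E_s$, and let $b$ be its projection onto $K_s$. By (9), $d(b,y_t)\le d(\mu_I,y_t)$ for $t\ne s$. By (7), $d^2(b,y_s)\le2$. Thus, in all cases, $\operatorname{cost}(I)\ge\min_{\mathcal Z}f_I-2$. From now on, fix $b\in\mathcal Z$.

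**The cost of a test that is not planted.** Let $j$ be such a test, held by a block $D$ of size $N$. Each of its cycles has sign product $-1$. The triangle inequality around the cycle and (Z3) give
$$\sum_p|x_{j,\gamma,p}-\sigma_{j,\gamma,p}x_{j,\gamma,p-1}|\ge2|x_{j,\gamma,0}|\ge2(\psi_j-2\tau).$$
If $t\in D$ has label $(\gamma,p)$ for $j$, then (8) implies
$$\operatorname{dist}(b,K_t)\ge\frac{a_j}{\sqrt2}\big(|x_{j,\gamma,p}-\sigma_{j,\gamma,p}x_{j,\gamma,p-1}|-2\tau\big)_+.$$
Each label occurs at least $N/(2\Gamma_jg)$ times. Summing over the $\Gamma_j$ cycles, we obtain
$$2\sum_{t\in D}\operatorname{dist}(b,K_t)\ge\frac{\sqrt2\,a_jN}{g}\big(\psi_j-(g+2)\tau\big)_+\ge G\big(\psi_j-(g+2)\tau\big).\tag{12}$$

**Variables of positive weight.** Let $v$ be a right variable with word $\omega$ and $w_v(I)>0$. Then $I$ meets $A_v^+$. Its last index lies in $S(\omega)$, since otherwise $I$ would contain $A_v^-$. The sets $S(\omega)$ are nested or disjoint. The right variables of positive weight therefore lie in one zone, and their words form a chain of prefixes. The same holds for left variables, using the first index of $I$. This proves the bound $h+1$.

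Let $U$ be the set of variables of positive weight that are not hidden. Call $v\in U$ *covered* if it has a parent whose test block is contained in $I$. In that case the word of $v$ is nonempty, so the test $\{v\}$ is not planted.

Suppose that $u,v\in U$ are on the same side and that the word of $u$ is a proper prefix of that of $v$. The test block of the parent of $v$ lies between $A_u^+$ and $A_v^+$, both of which meet $I$. So $v$ is covered. Hence $U$ has at most one uncovered variable on each side.

By (Z1) and (Z2), the values of the uncovered variables sum to at most $1$, unless these variables are a left variable $u$ of some zone $k-1$ and a right variable $v$ of zone $k$. In this remaining case, $I$ starts in zone $k-1$ and ends in zone $k$. If $v$ had a parent, its test block would lie in zone $k$ before $A_v^+$, and $v$ would be covered. So $v$ is a top variable, and by symmetry so is $u$. Then $\{u,v\}$ is a test held by a block contained in $I$. It is not planted, because $v$ is not, and $z_u+z_v=1+\psi_{\{u,v\}}$.

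In every case we have
$$\sum_{v\in U}z_v\le1+\sum_{j\in\mathcal J}\psi_j,$$
where $\mathcal J$ is a set of at most $h+1$ tests that are not planted and are held by distinct blocks contained in $I$. Combining this with (10) and (12) gives
$$\operatorname{cost}(I)\ge|I|-G-G\sum_{v\text{ hidden}}w_v(I)_+-(h+1)G(g+2)\tau-2.$$
The last two terms have total size $O(h)$, which is at most $\eta G/2$ by (5). □

**What a successful output reveals.** Suppose that the table is balanced and that $P$ has inflation $\alpha$. Lemmas 2 and 3 give
$$T>\Phi_\beta(P)\ge T+\frac{\eta G}2|P|-G\sum_{v\text{ hidden}}\ \sum_{I\in P}w_v(I)_+.$$
For each $v$, the inner sum is at most $1$. There are at most $(n+1)(h+1)$ hidden variables. Consequently,
$$|P|\le2(n+1)(h+1)/\eta,\quad\text{and }w_v(I)>0\text{ for some }I\in P\text{ and some hidden }v.\tag{13}$$

A given variable is hidden with probability at most $1/q$. By the first claim of Lemma 3, a segmentation independent of the secret words satisfies (13) with probability $O(h^4/(\varepsilon^2q))=o(1)$.

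**Comparison with a reference table.** Consider an algorithm with the query budget of the theorem, and fix its random seed. By Lemma 1, it is simulated by a deterministic procedure that reads at most
$$R=O\big(h^2g^{-12}\,T^{1+1/m_h}\big)$$
entries of any table.

Define the *reference table* in the same way as the true one, except that every cycle has product $-1$. It is independent of the secret words. Say that a run *completes* a cycle when it has read all $g$ labels of that cycle.

Labels have the same law in both tables, and any $g-1$ signs of a cycle are independent and uniform under either parity. By revealing entries as they are read, we can couple the two runs so that they agree unless the reference run completes a cycle of a planted test. This requires one of two events.

First, a cycle of some test $j$ may be completed within the first $\Gamma_j$ distinct entries read from $j$. The labels of fresh entries are independent and uniform, even when the entries are chosen adaptively. This event therefore has probability at most
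$$\sum_j\Gamma_j\cdot\Gamma_j^{\,g}\,(\Gamma_jg)^{-g}\le T^2g^{-g}=o(1).$$

Second, a planted test may belong to the set $\mathcal O$ of tests from which the reference run reads more than $\Gamma_j$ distinct entries. This set is independent of the secret words, and $\sum_{j\in\mathcal O}\Gamma_j\le R$. By (6) and (5), this event has probability at most
$$\frac{8g^7R}{Tq^2}=O(h^2/g)=o(1).$$

With probability $1-o(1)$, the true table is thus balanced, the two runs have the same output, and this output violates (13). It then does not have inflation $\alpha$. Averaging over the seed completes the proof. □

### B.3 Proof of Corollary 1

For the first claim, let $h=\lfloor\alpha\rfloor$. Apply Theorem 1 with $\varepsilon=\alpha-h$ and Theorem 2 with $\varepsilon=h+1-\alpha$.

For the second, note that $2\cdot2^{h/2}\le m_h+2\le3\cdot2^{h/2}$. If $h=\lceil2\log_2\log T\rceil$, then $T^{1/m_h}=O(1)$. Theorem 1 gives inflation $h+1$ with $o(T\log^3T)$ queries.

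Conversely, let $h$ be the largest integer with $m_h\le\log T/((c+16)\log\log T)$. Then $h=(2-o(1))\log_2\log T$ and $T^{1/m_h}\ge(\log T)^{c+16}$. Theorem 2 with $\varepsilon=1$ rules out inflation $h$, and hence any smaller inflation, with $T(\log T)^c$ queries. □

### B.4 Proof of Proposition 3

Put $\Lambda=2(1+\varepsilon)\beta\le4\beta$, $\ \zeta=1+6\kappa\sqrt\beta$, $\ \eta=\varepsilon/128$ and $\nu=\varepsilon\beta/4$.

**Algorithm.** For each power of two $L\le T$, let $s=\lceil\eta L/\zeta\rceil$. Take all segments $J=(a,b]$ whose endpoints are multiples of $s$ and with $L/2\le|J|<2L$. For each, compute a state $x_J$ by running Mean with accuracy $\nu$, sharing the failure probability $\delta$ among the calls.

Make $x_J$ available only on the window $(a-s,b+s]\cap(0,T]$. Then run the `HOP` update rule (Kostic et al., 2025, Proposition 1) in the form
$$Q_J(t)=\min\{Q_J(t-1),\,F(t-1)+\beta\}+d^2(y_t,x_J),\qquad F(t)=\min_JQ_J(t),$$
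with $F(0)=0$ and $Q_J=\infty$ outside the window. Backtracking gives the best fit that uses each state within its window.

At scale $L$ there are $O(TL/s^2)$ states, and their windows have length at most $4L$. Proposition 2(ii) then gives the stated running time.

**Accuracy.** Let $I$ belong to a minimizer of $\Phi_{(1+\varepsilon)\beta}$, with $L\le|I|<2L$ and $c=\mu_I$. Round its endpoints inward to multiples of $s$. This gives one of the segments $J$, and $I$ lies in its window. Write $x=x_J$, $\ r=d(x,c)$ and $w=\zeta|I\setminus J|$, so that $w\le2\eta L\le4\eta|J|$.

It suffices to show that $f_I(x)\le f_I(c)+\varepsilon\beta$. This is immediate if $J=I$ or $r=0$, so assume otherwise.

Apply (1) at the midpoint of $x$ and $c$, and use $f_J(x)\le\operatorname{cost}(J)+\nu$. This gives
$$f_J(x)-f_J(c)\le2\nu-|J|r^2/2.\tag{14}$$

By Proposition 1 and (2), $r\le2\sqrt\Lambda$. In $\mathcal M$, extend the geodesic from $x$ through $c$ by the length $\ell=\sqrt{\Lambda/w}\le\sqrt\Lambda$, to a point $x'$. The extended geodesic stays within $3\sqrt\Lambda\le6\sqrt\beta$ of the data of $I$. Proposition 1, applied to the projection of $x'$ onto $\mathcal H$, gives $f_{I\setminus J}(c)-f_{I\setminus J}(x')\le\Lambda$. The concavity in Assumption 1 now yields
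$$\frac{f_{I\setminus J}(x)-f_{I\setminus J}(c)-wr^2}{r}\le\frac{\Lambda+w\ell^2}{\ell}=2\sqrt{\Lambda w}.$$
Combining this with (14), and using $w\le|J|/4$, we obtain
$$f_I(x)-f_I(c)\le2\nu-\frac{|J|r^2}4+2r\sqrt{\Lambda w}\le2\nu+\frac{4\Lambda w}{|J|}\le2\nu+16\Lambda\eta\le\varepsilon\beta.\qquad\square$$
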